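\documentclass[11pt,a4paper]{amsart}
\usepackage{a4wide,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Epde}{\mathbb{E}_{\mathrm{pde}}}
\newcommand{\Edata}{\mathbb{E}_{\mathrm{data}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Error bounds for active learning with an inexact elliptic PDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how well a function can be learned from $m$ point values or local averages if it solves an elliptic PDE with unknown, bounded measurable coefficients. The PDE is posed on the unit cube in $\R^d$, $d\ge2$, with homogeneous Dirichlet or Neumann conditions, a symmetric diffusion matrix, and a source in $L^d$. We are given an inexact auxiliary PDE and a bound $K$ on the ellipticity and size of both equations. For adaptively requested data we bound the $L^q$ error by $C(m^{-1/d}\Epde+\Edata)$ for $q\le 2d/(d-2)$, which includes the maximum norm in the plane. The PDE error $\Epde$ contains no derivatives of the coefficients. This order is optimal in the worst case among deterministic methods using arbitrary linear measurements. For every $q$ we determine the best exponent that holds for all $K$. Adaptivity is essential: in the plane, no linear measurements fixed in advance attain the optimal order in the maximum norm for any $K>1$, and their best exponent tends to zero as $K\to\infty$. Finally, for exact point values and the maximum norm, a variant without auxiliary PDE is optimal up to a constant on each individual target that satisfies the bound $K$ with a margin.
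\end{abstract}

\maketitle

\section{Introduction}

Suppose that a function $u:\Omega\to\R$ has to be reconstructed from $m$ observations, which are point values or averages over small sets. In many applications $u$ is known to solve an elliptic partial differential equation (PDE)
\[
 -\dv(\alpha\nabla u)+\sigma u=f,
\]
while only guesses $\tilde\alpha,\tilde\sigma,\tilde f$ for its coefficients are available. Gr\"aser and Alathur Srinivasan~\cite{GA} regularized a least squares fit by the energy of the guessed, or auxiliary, PDE. For exact, evenly spread averages and $u\in H^2(\Omega)$ their bound reads
\[
 \|\tilde u-u\|_{L^2(\Omega)}\le Cm^{-2/d}\bigl(\|\tilde\alpha-\alpha\|_{W^{1,\infty}(\Omega)}
 +\|\tilde\sigma-\sigma\|_{L^\infty(\Omega)}+\|\tilde f-f\|_{L^2(\Omega)}\bigr).
\]
Thus the data damp the error of the model. Their standing assumption on $\alpha$ is only uniform ellipticity, which is natural for a composite or porous medium. But their PDE error term can be infinite once $\tilde\alpha-\alpha$ has a single jump \cite[Remark~2]{GA}. This leaves open what data and an inexact PDE can achieve together under the standing assumption alone. The question has three aspects.

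\textbf{Inexact models:}
Optimal recovery rates have been derived for a known operator with unknown boundary values~\cite{BBC} and with sampled right hand sides~\cite{BDPS}. Statistical rates under a bound on the PDE residual are studied in~\cite{Dou}. For measurable coefficients, the general regularity theory only gives $u\in C^{0,\gamma}\cap W^{1,p}$, where $\gamma\to0$ and $p\to2$ as the contrast grows \cite{GT,Mey}. Adaptive finite element methods can exploit this regularity~\cite{BDN}, but they need access to the coefficient.

\textbf{Choice of the data:}
A learner may be allowed to place each observation after seeing the earlier ones. On a convex symmetric class of targets this improves the worst case error of deterministic methods by at most a factor of two, see \cite{Nov,KNU,KU}. This covers balls in Sobolev and H\"older spaces, and also the sets defined by a bound on the residual in~\cite{GA}. Larger gains are known for other classes, such as piecewise smooth functions of one variable~\cite{PWZ}. The closest analogue of our result is due to Korneichuk~\cite{Kor}. For monotone H\"older functions on an interval he obtained an adaptive exponent that does not depend on the H\"older exponent.

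\textbf{Certification:}
A method can only decide where to sample, and when to stop, if the data tell it how large the error is. Clancy et al.~\cite{CDH} showed that this is possible on cones of functions in which a weaker seminorm controls a stronger one. We will see that ellipticity provides such a condition at every location and every scale, whatever the coefficient is.

\textbf{Our contribution:}
We work on $\Omega=(0,1)^d$, $d\ge2$, with homogeneous Dirichlet or Neumann conditions. Both PDEs have symmetric measurable diffusion matrices and satisfy a known bound $K$, specified in Section~\ref{sec:setting}. The PDE error is measured without derivatives,
\[
 \Epde=\|\tilde\alpha-\alpha\|_{L^\infty(\Omega)}+\|\tilde\sigma-\sigma\|_{L^\infty(\Omega)}+\|\tilde f-f\|_{L^d(\Omega)},
\]
and $\Edata$ is the largest error in an observation. Let $q^*=2d/(d-2)$, with $q^*=\infty$ for $d=2$. Our main result is that $m$ adaptively placed point values or local averages give
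\begin{equation}\label{eq:main}
 \|\tilde u-u\|_{L^q(\Omega)}\le C\bigl(m^{-1/d}\,\Epde+\Edata\bigr),\qquad 1\le q\le q^*.
\end{equation}
The method knows neither error term. In the plane, it learns solutions with arbitrarily small H\"older exponent uniformly at the rate of Lipschitz functions.

We complement this by worst case lower bounds for deterministic methods. The term $m^{-1/d}\Epde$ cannot be improved, even with arbitrary adaptive linear measurements. The largest exponent $\rho$ for which an error $O(m^{-\rho})$ can be achieved for every $K$ is as follows.
\[
\begin{array}{l|ccc}
 & 1\le q\le2 & 2<q\le q^* & q>q^*\\ \hline
 \text{local data fixed in advance} & 1/d & 2/(qd) & 2/(qd)\\
 \text{adaptive data} & 1/d & 1/d & 2/(q(d-2))
\end{array}
\]
In the plane the first row is optimal for all fixed linear measurements, local or not. There, such measurements are polynomially worse than~\eqref{eq:main} in the maximum norm for every $K>1$. In particular, \eqref{eq:main} cannot be deduced from an a priori bound on a norm of $u$ alone.

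For $d\ge3$, $q>q^*$ and a given $K$ we do not determine the exact exponent. For the maximum norm without an auxiliary PDE we prove optimality in a different sense, valid in all dimensions. On each target that satisfies a bound $K'<K$, a variant of the method needs at most a constant times as many exact point values as any deterministic method with the same guarantee.

We count only the number of observations and assume that the solution of the auxiliary PDE is available. The constants depend on $K$ through the De Giorgi--Nash theorem and may be large. The counting of cubes follows Birman and Solomjak~\cite{BS}. Other borrowed constructions are credited where they occur.

Section~\ref{sec:setting} describes the problem and the method. Section~\ref{sec:upper} contains the error bounds and the result for individual targets. The worst case lower bounds are proved in Section~\ref{sec:lower}.

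\section{Problem setting}\label{sec:setting}

\subsection{The unknown PDE and the auxiliary PDE}

Let $V$ be either $H^1_0(\Omega)$ or $H^1(\Omega)$. For $K\ge1$ we call a triple $(\alpha,\sigma,f)$ of measurable functions \emph{$K$-admissible} if $\alpha(x)$ is a symmetric matrix with eigenvalues in $[1/K,K]$ and
\[
 0\le\sigma\le K,\qquad \|f\|_{L^d(\Omega)}\le K .
\]
For $V=H^1(\Omega)$ we also require $\int_\Omega\sigma\ge1/(2K)$. Then the problem
\begin{equation}\label{eq:pde}
 u\in V:\qquad \int_\Omega\alpha\nabla u\cdot\nabla v+\sigma uv\,dx=\int_\Omega fv\,dx\qquad\forall v\in V
\end{equation}
is coercive, with a constant depending only on $d$ and $K$. We write $\cU_K$ for the set of solutions belonging to $K$-admissible triples.

The target $u$ solves~\eqref{eq:pde} for an unknown $K$-admissible triple. The auxiliary triple $(\tilde\alpha,\tilde\sigma,\tilde f)$ is known and $K$-admissible, and its solution is $u_0$. We abbreviate
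\[
 e=u-u_0,\qquad \eta=\Epde,\qquad \nu=\Edata .
\]
Solutions and sources are extended to $\R^d$ by reflection in the hyperplanes $\{x_i\in\mathbb Z\}$, oddly if $V=H_0^1(\Omega)$ and evenly otherwise. With the reflected coefficients, the extensions are periodic weak solutions on $\R^d$. Hence interior estimates will suffice.

We write $D(x,r)=\{y:|y-x|_\infty\le r\}$ and $\osc(v,A)=\sup_Av-\inf_Av$. A cube $Q$ has side length $h_Q$, and $tQ$ is the concentric cube with side length $th_Q$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $d$, $K$ and $q$.

\subsection{The active learning method}\label{sec:method}

A \emph{mesh} is a finite partition of $\overline\Omega$ into closed dyadic cubes. It is \emph{graded} if the side lengths of touching cubes differ by at most a factor of two. To \emph{refine} a cube means to replace it by its $2^d$ children.

Let $J=J(d,K)$ be the integer from Lemma~\ref{lem:post} below. To \emph{sample} a cube, we divide it into $J^d$ equal subcubes $T$ and request one observation in each. This may be a value of $u$ at a point of $T$ or an average over a subset of $T$, with an error of at most $\nu$. Subtracting the same functional of $u_0$ gives a \emph{misfit} $y_T$. As $e$ is continuous,
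\begin{equation}\label{eq:misfit}
 |y_T-e(x_T)|\le\nu\qquad\text{for some }x_T\in T.
\end{equation}
On a mesh whose cubes have been sampled, the reconstruction is
\begin{equation}\label{eq:rec}
 \tilde u=u_0+y_Q\quad\text{on }Q,
\end{equation}
where $y_Q$ is any of the misfits obtained in $Q$. Refinement is driven by
\[
 \mu(Q)=\max_{T,T'\subset3Q}|y_T-y_{T'}|,\qquad \omega(Q)=\osc(u_0,3Q)+h_Q,
\]
where the maximum runs over all misfits obtained so far. Both indicators are monotone with respect to inclusion of the cubes $3Q$. Moreover, $\mu(Q)$ can only grow when data are added, and
\begin{equation}\label{eq:eff}
 \mu(Q)\le\osc(e,3Q)+2\nu .
\end{equation}

Let $1\le q\le\infty$, let $\gamma=\gamma(d,K)$ be the exponent from Lemma~\ref{lem:reg} below, and put
\begin{equation}\label{eq:rho}
 \rho=\min\Bigl\{\frac1d,\ \frac{\gamma+(1-\gamma)\,2/q}{\gamma d+(1-\gamma)(d-2)}\Bigr\}.
\end{equation}
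Then $\rho=1/d$ for $q\le q^*$, and $\rho>2/(q(d-2))$ for $q>q^*$. For an integer $n\ge1$ the method has three steps.
\begin{enumerate}
\item Starting from $\{\overline\Omega\}$, refine as long as some cube has $|Q|^{1/q}\omega(Q)>n^{-\rho-1/q}$. Sample all cubes of the resulting mesh.
\item Repeat $n$ times: refine a cube with the largest value of $|Q|^{1/q}\mu(Q)$ and sample its children.
\item Among these $n+1$ stages, select the first at which $\max_Q|Q|^{1/q}\mu(Q)$ was smallest. Return~\eqref{eq:rec} for that stage.
\end{enumerate}

\section{Error bounds for active learning}\label{sec:upper}

\subsection{Localized oscillation estimates and an a posteriori bound}

We begin by putting the classical regularity theory into a form in which all bounds for $e$ scale with the PDE error.

\begin{lemma}\label{lem:reg}
There are $\gamma\in(0,1)$ and $p>2$, depending only on $d$ and $K$, such that $H=|\nabla e|+\eta(1+|\nabla u_0|)$ satisfies, for $x\in\R^d$ and $0<s\le r\le2$,
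\begin{align}
 \|e\|_{L^\infty(\Omega)}+\|H\|_{L^p(\Omega)}&\le C\eta,\label{eq:global}\\
 \osc(e,D(x,r))&\le Cr^{1-d/2}\|H\|_{L^2(D(x,2r))},\label{eq:energy}\\
 \osc(e,D(x,s))&\le C(s/r)^\gamma\bigl(\osc(e,D(x,r))+\eta\osc(u_0,D(x,r))+\eta r\bigr).\label{eq:decay}
\end{align}
\end{lemma}

\begin{proof}
By the De Giorgi--Nash theorem \cite[Theorem~8.24]{GT}, the functions $u$ and $u_0$ are H\"older continuous and bounded by $C$. Their difference solves
\[
 -\dv(\alpha\nabla e)+\sigma e=\dv G+g,\qquad G=(\alpha-\tilde\alpha)\nabla u_0,\quad g=f-\tilde f-(\sigma-\tilde\sigma)u_0 .
\]
Testing with $e$ gives $\|e\|_{H^1(\Omega)}\le C\eta$. We also have $\|g-\sigma e\|_{L^d(\Omega)}\le C\eta'$, where $\eta'=\eta+\|e\|_{L^d(\Omega)}$.

Write $E(F,r)=r^{1-d/2}\|F\|_{L^2(D(x,r))}$. Together with the inequalities of Caccioppoli and Poincar\'e, the same theorem provides $\gamma\in(0,1/2)$ such that solutions of $\dv(\alpha\nabla w)=0$ in $D(x,r)$ satisfy $E(\nabla w,s)\le C(s/r)^{2\gamma}E(\nabla w,r)$. We compare $u_0$ and $e$ with the solutions of the homogeneous equations that have the same boundary values on $D(x,r)$. For $0<\vartheta<1$ this gives
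\begin{align*}
 E(\nabla u_0,\vartheta r)&\le C\vartheta^{2\gamma}E(\nabla u_0,r)+C_\vartheta r,\\
 E(\nabla e,\vartheta r)&\le C\vartheta^{2\gamma}E(\nabla e,r)+C_\vartheta\bigl(\eta E(\nabla u_0,r)+\eta'r\bigr).
\end{align*}
Fix $\vartheta$ with $C\vartheta^{2\gamma}\le\vartheta^\gamma/2$. Iterating the first inequality and then the second, we obtain
\[
 E(\nabla e,s)\le C(s/r)^\gamma\bigl(E(\nabla e,r)+\eta E(\nabla u_0,r)+\eta'r\bigr).
\]
This holds for every center. Morrey's growth theorem \cite[Theorem~7.19]{GT} therefore yields
\begin{equation}\label{eq:morrey}
 \osc(e,D(x,s))\le C(s/r)^\gamma\bigl(E(\nabla e,2r)+\eta E(\nabla u_0,2r)+\eta'r\bigr).
\end{equation}
Taking $s=r=1$ shows $\|e\|_{L^\infty}\le C\eta+C\|e\|_{L^\infty}^{1-2/d}\|e\|_{L^2(\Omega)}^{2/d}$. Hence $\|e\|_{L^\infty}\le C\eta$ and $\eta'\le C\eta$.

Now \eqref{eq:energy} is \eqref{eq:morrey} with $s=r$. Estimate~\eqref{eq:decay} is trivial for $s\ge r/4$. For smaller $s$ we use~\eqref{eq:morrey} with $r/4$ in place of $r$, followed by Caccioppoli's inequality for $e$ and for $u_0$. Finally, Meyers' theorem~\cite{Mey} gives $p>2$ such that
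\[
 \|\nabla e\|_{L^p(\Omega)}\le C\bigl(\|e\|_{H^1(\Omega)}+\|G\|_{L^p(\Omega)}+\|g-\sigma e\|_{L^d(\Omega)}\bigr),
\]
and likewise $\|\nabla u_0\|_{L^p(\Omega)}\le C$. This completes~\eqref{eq:global}.
\end{proof}

\begin{remark}\label{rem:zero}
The lemma remains true if $\eta$ is increased. The auxiliary triple $(\alpha,\sigma,0)$ has the solution $0$ and a PDE error of at most $K$. Thus the lemma, and the next two, also apply with an arbitrary element of $\cU_K$ in place of $e$, with $0$ in place of $u_0$, and with $\eta=K$.
\end{remark}

Estimate~\eqref{eq:decay} says that a small feature of $e$ must be accompanied by a larger one on a coarser scale. It therefore cannot hide between the observations. For numbers $z(Q)$ attached to the cubes of a mesh, let $\|z\|_q$ be the $L^q(\Omega)$-norm of the corresponding step function.

\begin{lemma}\label{lem:post}
There is $J=J(d,K)$ such that on every graded mesh whose cubes have been sampled,
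\[
 \|\tilde u-u\|_{L^q(\Omega)}\le C\bigl(\|\mu\|_q+\eta\|\omega\|_q+\nu\bigr),\qquad1\le q\le\infty.
\]
\end{lemma}

\begin{proof}
Let $J\ge4$ and $z(Q)=\osc(e,Q)$. Every $x\in Q$ lies within distance $h_Q/J$ of one of the points $x_T$ in~\eqref{eq:misfit}. Using~\eqref{eq:decay} with $s=h_Q/J$ and $r=h_Q/4$, we find
\[
 z(Q)\le\mu(Q)+2\nu+CJ^{-\gamma}\bigl(\osc(e,\tfrac32Q)+\eta\,\omega(Q)\bigr).
\]
As the mesh is graded, $\frac32Q\cap\overline\Omega$ is covered by the mesh cubes that meet $Q$. The reflected part of $\frac32Q$ at most doubles the oscillation, because in the odd case $e$ vanishes on $\partial\Omega$. Thus
\[
 \osc(e,\tfrac32Q)\le2\sum_{Q'\cap Q\ne\emptyset}z(Q').
\]
Each cube meets at most $4^d$ cubes, whose volumes differ from its own by at most a factor $2^d$. So the norm $\|\cdot\|_q$ of the right hand side is at most $2\cdot8^d\|z\|_q$. For large $J$ this term can be absorbed on the left. The claim follows since $|\tilde u-u|\le z(Q)+\nu$ on $Q$.
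\end{proof}

\subsection{Error analysis}

It remains to count the cubes on which the indicators can be large.

\begin{lemma}\label{lem:count}
Let $\eta>0$ and $o(Q)=\eta^{-1}\osc(e,3Q)+h_Q$. For every $\tau>0$, at most $C\tau^{-1/(\rho+1/q)}$ dyadic cubes $Q\subset\overline\Omega$ satisfy $|Q|^{1/q}o(Q)>\tau$.
\end{lemma}

\begin{proof}
The cubes $6Q$ of a given size have bounded overlap. Lemma~\ref{lem:reg} and H\"older's inequality thus give, for $t\in\{2,p\}$,
\begin{equation}\label{eq:level}
 \sum_{h_Q=h}o(Q)^t\le Ch^{t-d},\qquad o(Q)\le Ch_Q^\gamma .
\end{equation}
Hence the number of cubes in question with side length $h$ is at most
\[
 \min\bigl\{h^{-d},\ C\tau^{-t}h^{t(1+d/q)-d}\bigr\}.
\]
If $q\le q^*$, we take $t=p$, so that the last exponent is positive. Splitting the sum over dyadic $h$ at $h_*=\tau^{1/(1+d/q)}$, we get the bound $Ch_*^{-d}=C\tau^{-1/(1/d+1/q)}$.

If $q>q^*$, we take $t=2$, so that the exponent is negative. By~\eqref{eq:level}, only sides $h\ge h_*=c\tau^{1/(\gamma+d/q)}$ occur. The sum is at most $C\tau^{-2}h_*^{2-d+2d/q}\le Ch_*^{-(d-2+2\gamma)}$. This is the claim, because here $\rho+1/q=(\gamma+d/q)/(d-2+2\gamma)$.
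\end{proof}

\begin{theorem}\label{thm:upper}
Let the exact and the auxiliary PDE be $K$-admissible, let $1\le q\le\infty$, and let $\rho$ be given by~\eqref{eq:rho}. The method of Section~\ref{sec:method} uses at most $Cn$ observations, and
\[
 \|\tilde u-u\|_{L^q(\Omega)}\le C\bigl(n^{-\rho}\,\Epde+\Edata\bigr).
\]
\end{theorem}

\begin{proof}
By Remark~\ref{rem:zero} we may apply Lemma~\ref{lem:count} to $u_0$. So the first step makes at most $Cn$ refinements, which bounds the number of cubes and of observations. By monotonicity, all cubes of the later meshes satisfy $|Q|^{1/q}\omega(Q)\le n^{-\rho-1/q}$. Therefore $\|\omega\|_q\le Cn^{-\rho}$.

Let $\tau$ be the value of $\max_Q|Q|^{1/q}\mu(Q)$ at the selected stage. We show that the selected mesh is graded. Otherwise it contains touching cubes with $h_{Q'}\ge4h_Q$, and the parent $P$ of $Q$ satisfies $3P\subset3Q'$. If $P$ was refined in the first step, then $|Q'|^{1/q}\omega(Q')>n^{-\rho-1/q}$, which is impossible. If it was refined in the second step, then $|P|^{1/q}\mu(P)>\tau$ held at that earlier stage. This implies $|Q'|^{1/q}\mu(Q')>\tau$ at the selected stage, which is impossible as well.

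Next we bound $\tau$. The maximizers chosen at the $n+1$ stages are distinct cubes, and by~\eqref{eq:eff} each of them satisfies
\[
 \tau\le|Q|^{1/q}\bigl(\osc(e,3Q)+2\nu\bigr).
\]
At most $n/2$ dyadic cubes have $|Q|>4/n$. By Lemma~\ref{lem:count}, at most $n/2$ have $|Q|^{1/q}\osc(e,3Q)>C\eta n^{-\rho-1/q}$ if $C$ is large. The latter is also true for $\eta=0$, when $e=0$. Some maximizer belongs to neither group, so $\tau\le Cn^{-1/q}(\eta n^{-\rho}+\nu)$. Hence $\|\mu\|_q\le C(\eta n^{-\rho}+\nu)$ at the selected stage, and Lemma~\ref{lem:post} gives the assertion.
\end{proof}

For a budget of $m$ observations we take $n=\lfloor cm\rfloor$, and we return $u_0$ if $n=0$. In view of~\eqref{eq:global}, this proves~\eqref{eq:main}. For comparison we record what a uniform grid achieves.

\begin{proposition}\label{prop:uniform}
Under the same assumptions, take one observation in each cube of the finest uniform mesh with at most $m$ cubes. Then~\eqref{eq:rec} satisfies
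\[
 \|\tilde u-u\|_{L^q(\Omega)}\le Cm^{-\min\{1,\,\gamma+(1-\gamma)2/q\}/d}\,\Epde+\Edata .
\]
\end{proposition}

\begin{proof}
On $Q$ the error is at most $\eta\,o(Q)+\nu$. By~\eqref{eq:level} we have $\|o\|_2\le Ch$ and $\|o\|_\infty\le Ch^\gamma$. H\"older's inequality covers the other values of $q$.
\end{proof}

\begin{remark}
As in~\cite{GA}, the approximation may be restricted to an arbitrary set $V_h\subset L^q(\Omega)$, such as a set of neural networks. If $\tilde u_h\in V_h$ is closest to $\tilde u$, then
$\|\tilde u_h-u\|_{L^q}\le2\|\tilde u-u\|_{L^q}+\inf_{v\in V_h}\|v-u\|_{L^q}$.
\end{remark}

\subsection{Data fitting without an auxiliary PDE}

Now suppose that we only know $u\in\cU_K$, and that the data are exact point values. We put $u_0=0$. By Remark~\ref{rem:zero} and Lemma~\ref{lem:post}, graded meshes satisfy
\[
 \|\tilde u-u\|_{L^\infty(\Omega)}\le C_0\max_Q\bigl(\mu(Q)+h_Q\bigr),\qquad C_0=C_0(d,K).
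\]
Given a tolerance $\varepsilon>0$, the \emph{threshold method} samples $\overline\Omega$. As long as some cube has $\mu(Q)+h_Q>\varepsilon/C_0$, it refines that cube and samples the children.

We compare this method with any other on a single target. The comparison uses the following bump function, which has to exist for a measurable coefficient. Its compact support is an instance of nondegeneracy in the obstacle problem, cf.~\cite{BH}.

\begin{lemma}\label{lem:bump}
Let $\alpha$ be symmetric with eigenvalues in $[1/K,K]$ on $\R^d$. There is $\psi\in H^1(\R^d)$, supported in $D(0,1)$, with $|\dv(\alpha\nabla\psi)|\le3$ and $c\le\|\psi\|_{L^\infty}\le C$.
\end{lemma}

\begin{proof}
Let $B=D(0,\vartheta)$ with $\vartheta<1/2$, and let $\psi$ minimize
\[
 \int\tfrac12\alpha\nabla\psi\cdot\nabla\psi+|\psi|-2\cdot\mathbf 1_B\psi\,dx
\]
among $H^1$ functions on $D(0,2)$ with zero boundary values. By uniqueness, $\psi=|\psi|$. The optimality condition is $-\dv(\alpha\nabla\psi)=2\cdot\mathbf 1_B-\zeta$, where $|\zeta|\le1$ and $\zeta=1$ on $\{\psi>0\}$. In particular, $\psi$ is continuous and bounded by $C$. Comparison with a small nonnegative function supported in $B$ shows that the minimum is at most $-c_\vartheta<0$. Hence $\int_B\psi\ge c_\vartheta$. Testing with $\psi$ gives $\|\psi\|_{L^2}\le C\vartheta^{d/2}$.

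Let $1\le|y|_\infty\le3/2$ and $t\le1/2$, and let $\chi\ge0$ be a cutoff function in $D(y,t)$. Testing with $\chi\min\{\psi/\tau,1\}$ and letting $\tau\to0$ shows that $\psi$ is a subsolution there. Testing with $\chi^2\psi$ gives $\int\chi^2\psi\le K\int\psi^2|\nabla\chi|^2$. By local boundedness of subsolutions \cite[Theorem~4.1]{HL},
\[
 \sup_{D(y,t/4)}\psi\le Ct^{-d}\int_{D(y,t/2)}\psi\le Ct^{-d-2}\int_{D(y,t)}\psi^2 .
\]
So $b(t)=t^{-2}\sup_{D(y,t)}\psi$ satisfies $b(1/8)\le C\vartheta^d$ and $b(t/4)\le Cb(t)^2$. For a small $\vartheta=\vartheta(d,K)$, iteration gives $\psi(y)=0$. The restriction of $\psi$ to $D(0,1)$, extended by zero, has the required properties.
\end{proof}

\begin{theorem}\label{thm:instance}
For every $u\in\cU_K$ the threshold method stops with $\|\tilde u-u\|_{L^\infty(\Omega)}\le\varepsilon$.

Let moreover $u\in\cU_{K'}$ with $1\le K'<K$. Consider any deterministic adaptive method that uses exact point values and has maximum norm error at most $\varepsilon$ on all of $\cU_K$. If that method uses $m^*$ values on $u$, then the threshold method uses at most $C(1+m^*)$ values on $u$, where $C=C(d,K,K')$.
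\end{theorem}

\begin{proof}
Let $N(\tau)$ be the number of dyadic cubes with $\osc(u,3Q)+h_Q>\tau$. It is finite by Lemma~\ref{lem:count}. By~\eqref{eq:eff}, the threshold method stops after at most $C(1+N(\varepsilon/C_0))$ observations. Its final mesh is graded, by the argument in the proof of Theorem~\ref{thm:upper}. This gives the error bound.

From now on constants may depend on $K'$. Let $X$ be the set of points which the other method uses on $u$, and let $X^*$ consist of $X$ and all its reflections. That method returns the same output for every target that agrees with $u$ on $X$. Hence
\begin{equation}\label{eq:cert}
 u'\in\cU_K,\quad u'=u\text{ on }X\qquad\Longrightarrow\qquad\|u'-u\|_{L^\infty(\Omega)}\le2\varepsilon .
\end{equation}

\emph{Step 1.} We claim that $D(x,2r)\subset\Omega\setminus X$ implies
\begin{equation}\label{eq:free}
 \osc(u,D(x,r))+r\le C\varepsilon .
\end{equation}
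We use the invariance of the equation under changes of variables, which is familiar from inverse problems~\cite{KV}. Let $y\in D(x,r)$ and $|y'-y|\le cr$. Put $\Phi=\mathrm{id}+(y'-y)\chi$, where $\chi$ is smooth and supported in $D(x,2r)$, with $\chi(y)=1$ and $|\nabla\chi|\le C/r$. Then $u\circ\Phi$ solves~\eqref{eq:pde} for the triple
\[
 \det(D\Phi)\,\bigl(D\Phi^{-1}(\alpha\circ\Phi)D\Phi^{-T},\ \sigma\circ\Phi,\ f\circ\Phi\bigr),
\]
which is $K$-admissible if $c$ is small. By~\eqref{eq:cert} we get $|u(y')-u(y)|\le2\varepsilon$. A bounded number of such steps bounds the oscillation.

Next let $\psi$ be given by Lemma~\ref{lem:bump} for the coefficient $\alpha(x+r\,\cdot)$. Adding $cr\psi((\cdot-x)/r)$ to $u$ changes $f$ by at most $Cc$ in $L^d(\Omega)$. For small $c$ the new function lies in $\cU_K$, and \eqref{eq:cert} gives $r\le C\varepsilon$.

\emph{Step 2.} We extend~\eqref{eq:free} to all $x\in\R^d$ and $r\le1$ with $D(x,2r)\cap X^*=\emptyset$. Such a cube contains a cube of comparable size inside a reflected copy of $\Omega$, so $r\le C\varepsilon$. Let $S<\infty$ be the supremum of $\osc(u,D(x,r))$ over these pairs $(x,r)$. If $y\in D(x,r)$, then $(y,r/2)$ is again such a pair. For small $\vartheta$, estimate~\eqref{eq:decay} gives
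\[
 \osc(u,D(y,2\vartheta r))\le C\vartheta^\gamma(S+\varepsilon).
\]
Remove from $D(x,r)$ all points at distance less than $\vartheta r$ from a reflection hyperplane. At most $4^d$ boxes remain, and by Step~1 the oscillation on each is at most $C_\vartheta\varepsilon$. Any two points of $D(x,r)$ are joined by moves within these boxes and jumps of length at most $2\vartheta r$, whose number is bounded in terms of $d$. Thus $S\le C_\vartheta\varepsilon+C\vartheta^\gamma(S+\varepsilon)$, and a small $\vartheta$ gives $S\le C\varepsilon$.

\emph{Step 3.} Distances are now taken in $|\cdot|_\infty$. Call a dyadic cube $Q$ with center $x$ and side length $h$ \emph{simple} if $X^*\cap9Q$ is empty or has diameter at most $h$. For a simple cube, there is $t\in\{2h,4h\}$ such that $\partial D(x,t)$ has distance more than $h/4$ from $X^*$. This surface is connected because $d\ge2$. Step~2 gives $h\le C\varepsilon$ and $\osc(u,\partial D(x,t))\le C\varepsilon$. The maximum principle \cite[Theorem~8.16]{GT} for $-\dv(\alpha\nabla u)=f-\sigma u$ bounds the oscillation in $D(x,t)$ by that on its boundary plus $Ch$. Hence simple cubes satisfy $\osc(u,3Q)+h\le C_1\varepsilon$ for a constant $C_1$.

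To count the other cubes, let $Y=X^*\cap[-4,5]^d$, which has at most $9^dm^*$ points. Choose nested maximal $2^{-j}$-separated subsets $Y_j\subset Y$, $j\ge-4$. If $Q$ has side length $h=2^{-j}$ and is not simple, then $10Q$ contains two distinct points of $Y_{j+1}$. Their distance is less than $16h$, so one of them lies in $Y_{j+1}\setminus Y_{j-4}$. A point belongs to this difference for at most five values of $j$, and to boundedly many cubes $10Q$ for each $j$. Therefore $N(C_1\varepsilon)\le Cm^*$.

\emph{Step 4.} If $P$ is the $k$-th ancestor of $Q$, then~\eqref{eq:decay} gives
\[
 \osc(u,3Q)+h_Q\le C2^{-k\gamma}\bigl(\osc(u,3P)+h_P\bigr).
\]
Fix $k$ with $C2^{-k\gamma}\le1/(C_0C_1)$. Then $N(\varepsilon/C_0)\le2^{kd}(1+N(C_1\varepsilon))\le C(1+m^*)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Indistinguishable targets}

In this section a \emph{method} evaluates $m$ linear functionals on $V\cap C(\overline\Omega)$ exactly and applies an arbitrary deterministic reconstruction. In an \emph{adaptive} method, each functional may depend on the earlier values. In a \emph{fixed} method it may not. A fixed method is \emph{local}, with constant $\Lambda\ge1$, if each functional depends only on the values in a set of diameter at most $\Lambda m^{-1/d}$. This includes arbitrary point values and the evenly spread averages of~\cite{GA}.

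One auxiliary PDE serves for all lower bounds. Let $D_0=[\frac14,\frac34]^d$, $\tilde\alpha=I$ and $\tilde\sigma=\mathbf 1_{\Omega\setminus D_0}$. Choose $u_0\in C_c^\infty(\Omega)$ with $u_0=c_0x_1$ on $D_0$, where $c_0=c_0(d)>0$, such that $\tilde f=-\Delta u_0+\tilde\sigma u_0$ has $L^d$-norm at most one. Let $\cA_K\subset\cU_K$ be the set of solutions for $K$-admissible triples $(\alpha,\tilde\sigma,\tilde f)$. Thus only $\alpha$ is unknown, and $\Epde\le K-1$. The \emph{error} of a method is the supremum of $\|\tilde u-u\|_{L^q(\Omega)}$ over $u\in\cA_K$.

We construct elements of $\cA_K$ from the classical link between planar quasiconformal maps and elliptic equations. Write $x=(x',x'')\in\R^2\times\R^{d-2}$, and denote the corresponding derivatives by $D'$, $\nabla'$ and $\nabla''$.

\begin{lemma}\label{lem:qc}
Let $1\le K'<K$ and $\kappa=(K-K')/(4K^3)$. Let $F:\R^d\to\R^2$ be such that $F-x'$ belongs to $H^1$ and vanishes outside $D_0$. Assume that, almost everywhere, $\det D'F>0$, the ratio of the singular values of $D'F$ is at most $K'$, and $|\nabla''F_1|\le\kappa|\nabla'F_1|$. Put $u_F=u_0+c_0(F_1-x_1)$. Then $u_F+c_0\phi\in\cA_K$ for every Lipschitz function $\phi$ supported in $D_0$ with $|\nabla\phi|\le\kappa|\nabla'F_1|$.
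\end{lemma}

\begin{proof}
Let $A$ be the block diagonal matrix with blocks $\det(D'F)(D'F^TD'F)^{-1}$ and $I_{d-2}$. Its eigenvalues lie in $[1/K',K']$. For $\zeta=(\nabla'F_1,0)$ we have
\[
 A\zeta=(\partial_2F_2,-\partial_1F_2,0,\dots,0).
\]
This field is divergence free on $\R^d$ and equals $(1,0,\dots,0)$ outside $D_0$. Let $\xi=\nabla(F_1+\phi)$ and $y=A(\zeta-\xi)$. Then $|\xi-\zeta|\le2\kappa|\zeta|\le|\zeta|/2$, so $|y|\le4\kappa K'|\xi|$. The symmetric matrix
\[
 S=|\xi|^{-2}\bigl(y\xi^T+\xi y^T-(y\cdot\xi)I\bigr)
\]
satisfies $S\xi=y$ and has norm $|y|/|\xi|\le1/K'-1/K$. Thus $\alpha=A+S$ has eigenvalues in $[1/K,K]$, equals $I$ outside $D_0$, and satisfies $\alpha\xi=A\zeta$. It follows that $\alpha\nabla(u_F+c_0\phi)-\nabla u_0$ is divergence free and supported in $D_0$. Since $\tilde\sigma=0$ on $D_0$, the function $u_F+c_0\phi$ solves~\eqref{eq:pde} for $(\alpha,\tilde\sigma,\tilde f)$.
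\end{proof}

If the functionals which a method evaluates on $u_F$ all vanish on $\phi$, it cannot distinguish $u_F$ from $u_F+c_0\phi$. Its error is then at least $c_0\|\phi\|_{L^q}/2$. We will combine the functions $\phi_l=(1-2|x-x_l|_\infty/h)_+$ belonging to non-overlapping cubes with centers $x_l$ and side length $h$.

\begin{lemma}\label{lem:hide}
Let $F$ be as in Lemma~\ref{lem:qc}, with $|\nabla'F_1|\ge L$ on $N$ non-overlapping cubes of side length $h$ in $D_0$. Suppose that all but at most $N/2$ of the functionals which a method evaluates on $u_F$ vanish on $\phi_1,\dots,\phi_N$. Then its error is at least $c\kappa Lh(Nh^d)^{1/q}$, where $c=c(d)$.
\end{lemma}

\begin{proof}
The vectors $\beta$ for which all functionals vanish on $\sum_l\beta_l\phi_l$ form a subspace of dimension at least $N/2$. An extreme point of its intersection with $[-1,1]^N$ has at least $N/2$ entries $\pm1$. For this $\beta$ take $\phi=\frac12\kappa Lh\sum_l\beta_l\phi_l$.
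\end{proof}

\subsection{Adaptive methods and local methods}

\begin{theorem}\label{thm:lower}
Let $K>1$, $1/K<\lambda<1$ and $1\le q\le\infty$. The following bounds hold on $\cA_K$ for all sufficiently large $m$.
\begin{enumerate}
\item[(a)] Every adaptive method has error at least $c(K-1)K^{-3}m^{-1/d}$, where $c=c(d)$.
\item[(b)] If $d\ge3$, every adaptive method has error at least $cm^{-(\lambda+2/q)/(d-2)}$.
\item[(c)] Every fixed local method has error at least $cm^{-(\lambda+2/q)/d}$.
\end{enumerate}
In \textup{(b)} and \textup{(c)} the constant also depends on $\lambda$, and in \textup{(c)} on $\Lambda$.
\end{theorem}

\begin{proof}
For (a) apply Lemma~\ref{lem:hide} with $F=x'$, $K'=1$, and the coarsest uniform subdivision of $D_0$ into at least $2m$ cubes.

For the other parts let $K'=1/\lambda$. We use the radial stretching that underlies Meyers' example~\cite{Mey}. Put $r_0=1/8$ if $d=2$, and
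\[
 r_0(x'')=\kappa\lambda\operatorname{dist}\bigl(x'',\R^{d-2}\setminus[\tfrac14,\tfrac34]^{d-2}\bigr)
\]
otherwise. For $z\in[\frac38,\frac58]^2$ define
\begin{equation}\label{eq:stretch}
 F^z(x)=z+t_z(x)(x'-z),\qquad t_z(x)=\max\bigl\{1,(r_0/|x'-z|)^{1-\lambda}\bigr\}.
\end{equation}
The matrix $D'F^z$ is symmetric with eigenvalues in $[\lambda t_z,t_z]$. Furthermore, $|\nabla''F^z_1|\le\kappa\lambda t_z\le\kappa|\nabla'F^z_1|$, and $t_z$ is locally square integrable. So Lemma~\ref{lem:qc} applies. For small $R$ we have $|\nabla'F^z_1|\ge cR^{\lambda-1}$ on the tube
\[
 Z(z,R)=\{x':|x'-z|_\infty\le R/2\}\times[\tfrac38,\tfrac58]^{d-2},
\]
which contains at least $cR^2h^{-d}$ non-overlapping cubes of any side length $h\le R$.

For (b) take $R=h=c'm^{-1/(d-2)}$, with $c'$ so small that there are at least $2m$ cubes. Lemma~\ref{lem:hide} gives the bound $ch^{\lambda+2/q}$.

For (c) take $R=\Lambda m^{-1/d}$ and let $z$ run through a grid of spacing $R$. There are at least $cR^{-2}$ tubes, and each functional depends on at most nine of them. Hence some tube affects at most $CmR^2$ functionals. For $h=c'm^{-1/d}$ with small $c'$, it contains at least twice as many cubes. Lemma~\ref{lem:hide} gives the bound $cR^{\lambda-1}hR^{2/q}$.
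\end{proof}

For $1<K\le2$, part (a) shows that the linear dependence on $\Epde$ in~\eqref{eq:main} is sharp as well.

\subsection{Arbitrary fixed measurements in the plane}

A nonlocal measurement can react to a singularity anywhere in the domain, so part (c) does not apply to it. To defeat such measurements we construct a coefficient with many singularities, whose strengths are matched to a vector in their common kernel.

\begin{theorem}\label{thm:fixed}
Let $d=2$.
\begin{enumerate}
\item[(a)] Let $K>1$ and $1/K<\lambda<1$. Every fixed method has maximum norm error at least $cm^{-(1+\lambda)/4}$ on $\cA_K$, where $c=c(K,\lambda)$.
\item[(b)] For every $\varepsilon>0$ there are $K$ and $c>0$ such that every fixed method has $L^q$ error at least $cm^{-1/q-\varepsilon}$ on $\cA_K$, for all $1\le q\le\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider $N\ge2m$ non-overlapping squares of side length $h$. The vectors $\beta$ for which all functionals vanish on $\sum_l\beta_l\phi_l$ form a subspace. The orthogonal projection onto it has trace at least $N/2$, so one of its diagonal entries is at least $1/2$. Normalizing the corresponding column, we find $\beta$ in this subspace with
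\begin{equation}\label{eq:beta}
 \sum_l\beta_l^2=1,\qquad\max_l|\beta_l|\ge2^{-1/2}.
\end{equation}

(a) Take the coarsest uniform subdivision of $[\frac38,\frac58]^2$ into at least $2m$ squares, with centers $z_l$. With the maps~\eqref{eq:stretch} put
\[
 F=\sum_l\beta_l^2F^{z_l},\qquad t=\sum_l\beta_l^2t_{z_l}.
\]
Such superpositions of radial stretchings appear in~\cite{KM}. The matrix $DF$ is symmetric with eigenvalues in $[\lambda t,t]$, so Lemma~\ref{lem:qc} applies with $K'=1/\lambda$. On the $l$-th square,
\[
 t\ge\max\{1,c\beta_l^2h^{\lambda-1}\}\ge c'|\beta_l|h^{(\lambda-1)/2}.
\]
Hence $\phi=c''h^{(1+\lambda)/2}\sum_l\beta_l\phi_l$ is allowed in that lemma. Since $h\ge cm^{-1/2}$, the claim follows from~\eqref{eq:beta}.

(b) We nest quasiconformal maps, in the manner of the examples in~\cite{Ast}. Fix an integer $M\ge2$. Divide a square into $M^2$ equal cells, and call the concentric squares of half their side length its \emph{successors}.

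We first construct a building block on the unit square. Let $t_1,\dots,t_{M^2}\ge0$ with $\sum_it_i^2\le1$, and choose powers of two $s_i$ with
\[
 \tfrac18\max\{t_i,1/M\}\le s_i<\tfrac14\max\{t_i,1/M\}.
\]
Then $\sum_i(2s_i)^2\le1/2$. So dyadic squares of side lengths $2s_i$ can be packed into the unit square, by placing them in order of decreasing size. The concentric closed squares of side lengths $s_i$ are disjoint and lie in the interior.

There is a diffeomorphism of the unit square that is the identity near the boundary and maps the $i$-th successor onto the $i$-th of these squares by a dilation and a translation. Indeed, we may shrink the successors, translate them to their new centers without collisions, and expand them. This isotopy extends to a compactly supported isotopy of the open square. Only finitely many tuples $(s_i)$ occur, and we fix one diffeomorphism for each. The ratios of the singular values of their derivatives are then bounded by some $K'=K'(M)$. Put $K=2K'$.

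Let $n$ be the least integer with $N=M^{2n}\ge2m$. The $n$-th generation of successors of $D_0$ consists of $N$ squares $S_l$ of side length $h=\frac12(2M)^{-n}$. Choose $\beta$ as in~\eqref{eq:beta}. For a square $S$ of any generation, let $w(S)^2=\sum_{S_l\subset S}\beta_l^2$. Let $\Phi_S$ be the building block, rescaled to $S$, whose numbers $t_i$ are the quotients $w(S')/w(S)$ for the successors $S'$ of $S$. If $w(S)=0$, take $t_i=0$.

Start with $F=\mathrm{id}$. For $k=0,\dots,n-1$, replace $F$ by $F\circ\Phi_S$ on each square $S$ of generation $k$. Before this replacement $DF$ is a constant positive multiple of $I$ on $S$, and afterwards the same is true on each successor of $S$. So the ratio of singular values never exceeds $K'$, and Lemma~\ref{lem:qc} applies. The product of the quotients telescopes, which shows that $F(S_l)$ is a square of side length at least $\frac128^{-n}|\beta_l|$. Thus
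\[
 |\nabla F_1|\ge\frac{8^{-n}|\beta_l|}{2h}\quad\text{on }S_l,
\]
and $\phi=\frac14\kappa8^{-n}\sum_l\beta_l\phi_l$ is allowed. By~\eqref{eq:beta},
\[
 \|\phi\|_{L^q}\ge c\,8^{-n}h^{2/q}\ge c'\,32^{-n}N^{-1/q}.
\]
If $M$ was chosen with $M^{2\varepsilon}\ge32$, this is at least $c'N^{-1/q-\varepsilon}$. Since $N\le2M^2m$, the proof is complete.
\end{proof}

Theorem~\ref{thm:upper} and Proposition~\ref{prop:uniform}, combined with Theorems~\ref{thm:lower} and~\ref{thm:fixed} for large $K$, give the table in the introduction.

\begin{corollary}
Let $1\le q\le\infty$. Consider the largest exponent $\rho_0$ such that, for every $K$ and every $K$-admissible auxiliary PDE, a worst case $L^q$ error $O(m^{-\rho_0})$ on $\cU_K$ can be achieved. For adaptive methods,
\[
 \rho_0=\frac1d\quad\text{if }q\le q^*,\qquad\rho_0=\frac2{q(d-2)}\quad\text{if }q>q^*.
\]
For fixed local methods, and for all fixed methods if $d=2$, it is $\rho_0=\min\{1/d,\,2/(qd)\}$. In each case point values attain $\rho_0$.
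\end{corollary}

\begin{remark}
The coefficients in~\cite{GA} are scalar. Our upper bounds include that case, whereas the lower bounds and the comparison in Theorem~\ref{thm:instance} use matrices. By~\cite{MS}, every symmetric coefficient with eigenvalues in $[1/K,K]$ is a $G$-limit of scalar coefficients with values in $[1/K_1,K_1]$, where $K_1=K_1(d,K)$. The solutions converge weakly in $V$, and hence uniformly by the De Giorgi--Nash theorem. The bounds of Theorems~\ref{thm:lower} and~\ref{thm:fixed} for $\cA_K$ therefore persist for scalar $K_1$-admissible coefficients. Here we must assume that the functionals are continuous in the maximum norm and that the method has to tolerate some positive data error, however small.
\end{remark}

\end{document}
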